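\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\asp}{ASPIC$^{+}$}
\newcommand{\nm}{\mathrel{|\kern-.4em\sim}}
\newcommand{\nnm}{\mathrel{|\kern-.4em\not\sim}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\concs}{\mathtt{Concs}}

\begin{document}
\title{On the logic of preference-independent grounded reasoning\\ from ordinary premises in \asp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask exactly which laws govern the consequence relation of \asp\ when hypotheses are added as ordinary premises, so that Reflexivity fails. We count a formula as a consequence if it is justified under grounded semantics regardless of preferences, and we assume symmetric negation, consistent axioms and closure under transposition. We give a calculus which determines whether a finite set of positive and negative assertions about this relation is true of some theory, where the theory may use auxiliary formulae. The calculus decides in polynomial time whether a law built from such assertions is valid. We then show that the valid laws have no finite axiomatisation. They include a form of reductio, along chains of any length, which fails for preferential reasoning. This form of argumentation is therefore incomparable with cumulative reasoning.
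\end{abstract}

\section{Introduction}

The axioms of Kraus, Lehmann and Magidor \cite{klm} are a standard means of classifying non-monotonic reasoning. Li, Oren and Parsons \cite{lop} applied them to \asp\ \cite{mp13}, reading $\alpha\nm\beta$ as saying that $\beta$ is justified, regardless of preferences, once $\alpha$ is placed in the knowledge base. They observed that even Reflexivity fails, because an ordinary premise can be defeated. They concluded that \asp\ is weaker than the weakest system of \cite{klm}, and suggested that an analysis of this kind might yield rationality postulates for the defeasible part of a theory. However, testing a given list of axioms cannot reveal laws that are missing from the list. A list designed for systems which never doubt their hypotheses may miss many.

In this paper we seek all the laws that such a relation satisfies. We find them for grounded semantics, with hypotheses added as ordinary premises, and under the assumptions on theories stated in Section~\ref{sec:framework}. Our main result is a sound and complete calculus (Proposition~\ref{prop:main}) which runs in polynomial time (Proposition~\ref{prop:time}). No finite list of laws can replace it (Proposition~\ref{prop:infinite}), although for single hypotheses it reduces to four explicit conditions, two of which concern chains of unbounded length (Proposition~\ref{prop:single}).

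Some of the laws are strong. Suppose that the hypothesis \emph{penguin} justifies \emph{bird}, that \emph{bird} justifies \emph{flies}, and that \emph{flies} justifies \emph{not penguin}. Then, whatever rules were used to achieve this, the theory justifies \emph{bird} from no hypothesis at all.

\section{The \asp\ Framework}
\label{sec:framework}

As in \cite{lop}, we use the version of \asp\ in which negation is symmetric.

\begin{definition}
An \emph{argumentation theory} $AT$ consists of:
\begin{itemize}
\item a language $\lang$ with a negation satisfying $\ov{\ov\phi}=\phi\neq\ov\phi$;
\item strict rules $\phi_1,\ldots,\phi_m\to\phi$ and defeasible rules $\phi_1,\ldots,\phi_m\To\phi$, with $m\geq0$, where each defeasible rule $r$ has a name $n(r)\in\lang$;
\item disjoint sets $\K_n,\K_p\subseteq\lang$ of axioms and ordinary premises.
\end{itemize}
We write $Z$ for the closure of $\K_n$ under the strict rules, and $\ov X$ for $\{\ov\phi\mid\phi\in X\}$.
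\end{definition}

Throughout the paper, theories satisfy the two conditions normally imposed to secure the rationality postulates \cite{ca,mp13}. First, $Z$ is \emph{consistent}: it contains no formula together with its negation. Second, strict rules are \emph{closed under transposition}: replacing an antecedent $\phi_i$ of a strict rule by $\ov\phi$, and its consequent $\phi$ by $\ov{\phi_i}$, gives another strict rule. Theories may be infinite. In the theories that we construct, rule names are fresh and distinct.

\begin{definition}
An \emph{argument} is a finite derivation tree built from $\K_n\cup\K_p$ by the rules. It is \emph{strict and firm} if it uses only axioms and strict rules. An argument with conclusion $\ov\phi$ \emph{attacks} an argument $A$ on a sub-argument $A'$ if
\begin{itemize}
\item $A'$ is the ordinary premise $\phi$ (undermining);
\item the last rule of $A'$ is defeasible and has consequent $\phi$ (rebutting); or
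\item the last rule of $A'$ is defeasible and has name $\phi$ (undercutting).
\end{itemize}
Given a preference ordering on arguments, an attack is a \emph{defeat} if it is an undercut, or if the attacker is not strictly less preferred than $A'$.
\end{definition}

We require only that an ordering never makes a strict and firm argument strictly less preferred than another argument. The \emph{flat} ordering places the strict and firm arguments above the rest and draws no other distinction, so under it every attack is a defeat. Our results are unchanged for any smaller class of orderings that contains the flat one.

\begin{definition}
A set $E$ of arguments \emph{defends} $A$ if each argument defeating $A$ is defeated by a member of $E$. It is a \emph{complete extension} if no member defeats a member, and $E$ is exactly the set of arguments that it defends. The \emph{grounded extension} is the least complete extension. We write $\concs(E)$ for the set of conclusions of members of $E$.
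\end{definition}

The grounded extension is the least fixed point of the map sending $E$ to the set of arguments that $E$ defends \cite{dung95}.

\section{Axiomatic Reasoning from Ordinary Premises}

The definition of justified consequence in \cite{lop} quantifies over background theories and leaves the semantics open. We fix the background theory, as the counter-examples there do. We add hypotheses as ordinary premises, as in the counter-example to Reflexivity, and we require the conclusion to survive every choice of complete extension.

\begin{definition}
\label{def:nm}
For finite $X\subseteq\lang$, let $AT_X$ be $AT$ with $X\setminus\K_n$ added to $\K_p$. We write $X\nm\beta$ if, under every preference ordering, every complete extension of $AT_X$ (equivalently, its grounded extension) contains an argument for $\beta$. We call the members of $X$ \emph{hypotheses}, and write $\alpha$ for $\{\alpha\}$ and $\top$ for $\emptyset$.
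\end{definition}

\begin{definition}
An \emph{assertion} is an expression $X\nm\beta$ (positive) or $X\nnm\beta$ (negative), with \emph{antecedent} $X$ and \emph{consequent} $\beta$. A \emph{specification} $\Sigma$ is a finite set of assertions. We write $\X$ for its set of antecedents, and $V$ for the set of formulae occurring in it together with their negations. A \emph{model} of $\Sigma$ is a theory, over any language containing $V$, of which all its assertions are true.

A \emph{law} states that a finite conjunction of assertions implies a finite disjunction of assertions. It is \emph{valid} if it is true of every theory.
\end{definition}

Thus a law is valid exactly when its premises, together with the opposites of its conclusions, have no model. Table~\ref{tab:laws} gives examples. Its last row is the subject of Section~\ref{sec:chains}. Left Logical Equivalence and Right Weakening, as interpreted in \cite{lop}, refer to the presence of particular rules in the theory, and so are not laws in our sense.

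\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Abbr.} & \textbf{Premises} & \textbf{Conclusion} & \textbf{Name}\\
\hline
Ref & none & $\alpha\nm\alpha$ & Reflexivity\\
Cut & $X\nm\beta$,\ \ $X\cup\{\beta\}\nm\gamma$ & $X\nm\gamma$ & Cut\\
CM & $X\nm\beta$,\ \ $X\nm\gamma$ & $X\cup\{\beta\}\nm\gamma$ & Cautious Monotonicity\\
T & $\alpha\nm\beta$,\ \ $\beta\nm\gamma$ & $\alpha\nm\gamma$ & Transitivity\\
Red$_m$ & $\alpha_0\nm\alpha_1,\ \ldots,\ \alpha_{m-1}\nm\alpha_m,\ \ \alpha_m\nm\ov{\alpha_0}$ & $\top\nm\alpha_1$ & Reductio ($m\geq1$)\\
\hline
\end{tabular}
\caption{Some candidate laws.}
\label{tab:laws}
\end{table}

\section{Laws and Consequences in \asp}

We first describe $\nm$ in terms of fixed points. We then give the calculus, and use it to study chains and single hypotheses.

\subsection{Justified Conclusions}

Attacks depend only on the conclusion of the attacker. We can therefore work with sets of formulae, in the manner of the alternating fixpoint of \cite{vg}.

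\begin{definition}
A set $B\subseteq\lang$ \emph{blocks} an ordinary premise or hypothesis $\phi$ if $\ov\phi\in B$. It blocks a defeasible rule $r$ with consequent $\phi$ if $\ov\phi\in B$ or $\ov{n(r)}\in B$. Let $\Gamma_X(B)$ be the least set which contains $\K_n$ and the unblocked members of $\K_p\cup X$, and is closed under the strict rules and the unblocked defeasible rules.

Let $I(T,W)$ be the least fixed point of $B\mapsto\Gamma_T(\Gamma_W(B))$, and let $U(T,W)=\Gamma_W(I(T,W))$. We write $J_X=I(X,X)$ and $U_X=U(X,X)$.
\end{definition}

Informally, $I(T,W)$ is what a proponent using hypotheses $T$ can establish against an opponent using hypotheses $W$, and $U(T,W)$ is what that opponent can still argue for. The set $\Gamma_X(B)$ grows with $X$ and shrinks as $B$ grows. Hence $I(T,W)$ exists, and is contained in every $B$ with $\Gamma_T(\Gamma_W(B))\subseteq B$. The definitions give
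\begin{align}
&\Gamma_{X'}(B)\subseteq\Gamma_X(B) &&\text{if } X'\subseteq X\cup\Gamma_X(B),\label{eq:cut}\\
&I(T,W)\subseteq J_W\subseteq U_W\subseteq U(T,W) &&\text{if } T\subseteq W,\label{eq:chain}\\
&\ov\alpha\in U_X &&\text{if } \alpha\in X\setminus J_X.\label{eq:open}
\end{align}
The middle inclusion of (\ref{eq:chain}) holds because $U_W$ is also a fixed point of $\Gamma_W\circ\Gamma_W$, and (\ref{eq:open}) holds because $J_X=\Gamma_X(U_X)$.

\begin{proposition}
\label{prop:basic}
The following hold in every theory.
\begin{enumerate}
\item[(a)] If $B\subseteq J_X$ and $\phi\in\Gamma_X(\Gamma_X(B))\setminus Z$, then $\ov\phi\notin\Gamma_X(B)$. In particular, $\phi\in J_X\setminus Z$ implies $\ov\phi\notin U_X$, and $J_X$ is consistent.
\item[(b)] If $\beta\in J_X$ and $\ov\beta\in X$, then $\beta\in Z$.
\item[(c)] Adding members of $Z\cup\ov Z$ to $X$, or removing them, does not change $J_X$.
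\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{[a]} Put $N=\Gamma_X(B)$, so that $\Gamma_X(N)\subseteq J_X\subseteq U_X\subseteq N$. We use induction on the derivation of $\phi$ in $\Gamma_X(N)$. If $\phi$ is an unblocked premise or hypothesis, or the consequent of an unblocked defeasible rule, then $\ov\phi\notin N$ by definition. Otherwise $\phi$ is obtained by a strict rule whose antecedents all lie in $\Gamma_X(N)\subseteq N$. Some antecedent $\phi_i$ is outside $Z$, so $\ov{\phi_i}\notin N$ by induction. Since $N$ is closed under the transposed rule, $\ov\phi\notin N$. The remaining claims follow by taking $B=J_X$ and using $J_X\subseteq U_X$ and the consistency of $Z$.

\textbf{[b]} Put $B=J_X\setminus\{\beta\}$. This does not block the hypothesis $\ov\beta$, so $\ov\beta\in\Gamma_X(B)$. If $\beta\notin Z$, then (a) gives $\Gamma_X(\Gamma_X(B))\subseteq B$. Hence $J_X\subseteq B$, a contradiction.

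\textbf{[c]} These hypotheses have no effect on $\Gamma_X(B)$ when $Z\subseteq B$, and every value of $\Gamma_X$ contains $Z$. So they do not affect the fixed points of $\Gamma_X\circ\Gamma_X$.
\end{proof}

A footnote in \cite{lop} identifies attack with defeat on the ground that all orderings are being considered. For our relation, transposition justifies this.

\begin{proposition}
\label{prop:pref}
$X\nm\beta$ if and only if $\beta\in J_X$. Moreover, $J_X$ is the set of conclusions of the grounded extension of $AT_X$ under the flat ordering.
\end{proposition}

\begin{proof}
Under the flat ordering, let $G_0=\emptyset$, let $G_{\xi+1}$ be the set of arguments defended by $G_\xi$, and take unions at limit ordinals. For any $E$, the arguments not attacked by $E$ have conclusions $\Gamma_X(\concs(E))$, and an argument is defended by $E$ exactly when none of these attacks it. Hence $\concs(G_{\xi+1})=\Gamma_X(\Gamma_X(\concs(G_\xi)))$. This proves the second claim, and with it the `only if' direction.

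Now fix any ordering. We claim that if $G_\xi$ attacks an argument $A$, then it defeats $A$. The first stage to attack $A$ is a successor $G_{\zeta+1}$. Let $\phi$ be the conclusion of an attacker in it. An undercut always succeeds. If $\phi\in Z$, then a strict and firm argument for $\phi$ lies in $G_1$ and defeats $A$. In the remaining case, $A$ has a sub-argument concluding $\ov\phi$. By Proposition~\ref{prop:basic}(a), with $B=\concs(G_\zeta)$, that sub-argument is attacked by $G_\zeta$. So is $A$, contrary to the choice of stage.

By the claim, $G_\xi$ still defends every member of $G_{\xi+1}$ under the fixed ordering. By induction, every complete extension contains every $G_\xi$.
\end{proof}

The next result lets us compare different sets of hypotheses.

\begin{proposition}
\label{prop:compare}
Write $I,U$ for $I(T,W),U(T,W)$, and $I',U'$ for $I(T',W'),U(T',W')$.
\begin{enumerate}
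\item[(a)] If $T'\subseteq T\cup I$ and $W\subseteq U'$, then $I'\subseteq I$ and $U\subseteq U'$.
\item[(b)] If $T\cup T'\subseteq U\cap U'$, then $I'\subseteq U$.
\item[(c)] If $T\subseteq W$, and each $\alpha\in W\setminus T$ satisfies $\alpha\notin J_W$ or $\ov\alpha\in U$, then $I=J_W$, $U=U_W$ and $\ov{W\setminus T}\subseteq U_W$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{[a]} Put $B=I\cap I'$. Since $W\subseteq U'\subseteq\Gamma_{W'}(B)$, (\ref{eq:cut}) gives
\[
U\subseteq\Gamma_W(B)\subseteq\Gamma_{W'}(B).
\]
Using (\ref{eq:cut}) again, $\Gamma_{T'}(\Gamma_{W'}(B))\subseteq\Gamma_{T'}(U)\subseteq\Gamma_T(U)=I$. Also $\Gamma_{T'}(\Gamma_{W'}(B))\subseteq I'$, since $B\subseteq I'$. Hence $I'\subseteq B$, that is, $B=I'\subseteq I$. The displayed line now gives $U\subseteq U'$.

\textbf{[b]} Put $M=T\cup T'$. Two applications of (a), with $(M,M)$ as the unprimed pair, give $I'\subseteq J_M$ and $U_M\subseteq U$. By (\ref{eq:chain}), $J_M\subseteq U_M$.

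\textbf{[c]} By (\ref{eq:chain}) and (\ref{eq:open}), $U$ blocks every member of $W\setminus T$. So $\Gamma_W(U)=\Gamma_T(U)=I$, and $I$ is a fixed point of $\Gamma_W\circ\Gamma_W$. With (\ref{eq:chain}) this gives $I=J_W$, and hence $U=U_W$.
\end{proof}

\subsection{A Complete Calculus}

We begin by disposing of formulae that are settled by the axioms. Call a specification \emph{plain} if it contains no positive assertion $X\nm\beta$ with $\ov\beta\in X$.

\begin{proposition}
\label{prop:plain}
Let $\Sigma$ be a specification.
\begin{enumerate}
\item[(a)] Let $S$ be the set of $\beta$ for which $\Sigma$ contains some $X\nm\beta$ with $\ov\beta\in X$. Form the plain specification $\Sigma'$ by dropping the assertions with consequent in $S\cup\ov S$, and deleting $S\cup\ov S$ from the remaining antecedents. Then $\Sigma$ has a model if and only if $\Sigma'$ has a model, no negative assertion of $\Sigma$ has its consequent in $S$, and no positive one has its consequent in $\ov S$.
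\item[(b)] If $\Sigma$ is plain and has a model, then it has a model with $Z\cap V=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{[a]} In a model of $\Sigma$, we have $S\subseteq Z$ by Proposition~\ref{prop:basic}(b). Each $J_X$ is consistent and contains $Z$, so the conditions on consequents hold. By Proposition~\ref{prop:basic}(c), $\Sigma'$ holds too. Conversely, the last condition makes $S$ consistent. Take a model of $\Sigma'$, rename its auxiliary formulae so that it does not use $S\cup\ov S$, and add $S$ as axioms. By Proposition~\ref{prop:basic}(c), the result is a model of $\Sigma$.

\textbf{[b]} Take a model and put $S_0=Z\cap V$. Replace the members of $S_0\cup\ov{S_0}$ throughout the theory by fresh formulae, respecting negation, and then add $S_0$ as ordinary premises. The new $Z$ is disjoint from $V$. The members of $S_0\cup\ov{S_0}$ now occur in no rule and name no rule. So, by Proposition~\ref{prop:basic}(c) for the old theory, assertions with other consequents keep their truth values.

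For $\beta\in S_0$, the new theory never justifies $\ov\beta$, and it justifies $\beta$ from $X$ exactly when $\ov\beta\notin X$. The assertions of $\Sigma$ with consequent $\ov\beta$ are negative, and those with consequent $\beta$ are positive, since they held in the old theory. As $\Sigma$ is plain, they all remain true.
\end{proof}

The calculus keeps three sets for each antecedent $X$. The formulae in $C(X)$ must be justified. The hypotheses in $O(X)$ must remain unjustified. The formulae in $P(X)$ must have an argument which the justified arguments do not attack.

\begin{definition}
A \emph{state} for $\Sigma$ assigns sets $C(X),P(X)\subseteq V$ and $O(X)\subseteq X$ to each $X\in\X$. We write $X^+=X\setminus O(X)$. For $Y\in\X$ and $T\subseteq Y$, let $D(T,Y)$ be the least set $D\supseteq Y$ such that, for every $X\in\X$:
\begin{enumerate}
\item[(D1)] if $X\subseteq D$ and $T\subseteq X\cup C(X)$, then $\ov{O(X)}\subseteq D$;
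\item[(D2)] if $X^+\subseteq D$ and $T\subseteq P(X)$, then $C(X)\subseteq D$.
\end{enumerate}
\end{definition}

The set $D(T,Y)$ will be a lower bound for $U(T,Y)$. It grows when the sets of the state grow, and shrinks when $T$ grows.

\begin{definition}
In the \emph{initial state}, $C(X)=\{\beta\mid(X\nm\beta)\in\Sigma\}$, $O(X)=\{\alpha\in X\mid(X\nnm\alpha)\in\Sigma\}$ and $P(X)=\emptyset$. A state is extended by the following steps, where $X,Y\in\X$.
\begin{itemize}
\item \textbf{Doubt.} Add $D(Y^+,Y)$ to $P(Y)$.
\item \textbf{Transfer} from $X$ to $Y$. If $X^+\subseteq Y\cup C(Y)$ and $Y\subseteq P(X)$, add $C(X)$ to $C(Y)$.
\item \textbf{Deadlock.} If $T\subseteq Y^+$ and $\ov{Y^+\setminus T}\subseteq D(T,Y)$, add $Y^+\setminus T$ to $O(Y)$.
\end{itemize}
A \emph{saturation} is a state, reached from the initial one, to which no step adds anything. A state has a \emph{clash} if, for some $Y\in\X$ and $\beta\in C(Y)$, either $(Y\nnm\beta)\in\Sigma$ or $\ov\beta\in P(Y)$.
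\end{definition}

Saturations exist because $\X$ and $V$ are finite. Deadlock detects a set of hypotheses none of which can be the first to be accepted. Our main result is the following.

\begin{proposition}
\label{prop:main}
Let $\Sigma$ be a plain specification, and take any saturation. Then $\Sigma$ has a model if and only if the saturation has no clash. In that case it has a model with no axioms, no strict rules, two ordinary premises and at most $|\X|(4|V|+2)$ defeasible rules.
\end{proposition}

\begin{proof}
\textbf{[Soundness]} By Proposition~\ref{prop:plain}(b), take a model with $Z\cap V=\emptyset$. By Proposition~\ref{prop:basic}(b), $J_X$ blocks no member of $X$ when $X\subseteq V$. Thus
\begin{equation}
X\subseteq U_X\subseteq U(T,X)\qquad\text{for }T\subseteq X\subseteq V.\label{eq:alive}
\end{equation}
We show that every state reached satisfies
\begin{equation}
C(X)\subseteq J_X,\qquad O(X)\cap J_X=\emptyset,\qquad P(X)\subseteq U_X\qquad(X\in\X).\label{eq:inv}
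\end{equation}
The initial state does, by Proposition~\ref{prop:pref}. Assume (\ref{eq:inv}). Proposition~\ref{prop:compare}(c) then gives $I(X^+,X)=J_X$ and $U(X^+,X)=U_X$.

We first check that $D(T,Y)\subseteq U(T,Y)$. The latter set contains $Y$ by (\ref{eq:alive}). For (D1), suppose that $X\subseteq U(T,Y)$ and $T\subseteq X\cup C(X)$. Proposition~\ref{prop:compare}(a), with primed pair $(T,Y)$ and unprimed pair $(X,X)$, gives $U_X\subseteq U(T,Y)$. By (\ref{eq:open}), $\ov{O(X)}\subseteq U_X$. For (D2), suppose that $X^+\subseteq U(T,Y)$ and $T\subseteq P(X)$. With (\ref{eq:alive}), this puts $T\cup X^+$ inside both $U(T,Y)$ and $U(X^+,X)$. So $C(X)\subseteq I(X^+,X)\subseteq U(T,Y)$ by Proposition~\ref{prop:compare}(b).

Doubt therefore preserves (\ref{eq:inv}). Transfer does so by Proposition~\ref{prop:compare}(a), with primed pair $(X^+,X)$ and unprimed pair $(Y,Y)$. When Deadlock applies, Proposition~\ref{prop:compare}(c) gives $\ov{Y\setminus T}\subseteq U_Y$, so $Y\setminus T$ is disjoint from $J_Y$ by Proposition~\ref{prop:basic}(a). Finally, (\ref{eq:inv}) and Proposition~\ref{prop:basic}(a) exclude both kinds of clash.

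\textbf{[Construction]} Suppose that the saturation has no clash, and put $H(Y)=Y^+\cup C(Y)$. The set $D(Y^+,Y)$ only grows as steps are applied, so at the end $P(Y)=D(Y^+,Y)$. We have
\begin{equation}
Y\cup\ov{O(Y)}\cup C(Y)\subseteq P(Y),\qquad \ov{H(Y)}\cap P(Y)=\emptyset.\label{eq:sat}
\end{equation}
The first part follows from (D1) and (D2) with $X=Y$. For the second, members of $C(Y)$ are covered by the absence of a clash. If $\alpha\in Y^+$ had $\ov\alpha\in P(Y)\subseteq D(Y^+\setminus\{\alpha\},Y)$, then Deadlock would add $\alpha$ to $O(Y)$.

Take fresh atoms $u$, $a_X$ and $b_X$ for $X\in\X$. Let $\K_p=\{u,\ov u\}$, and for each $X\in\X$ take the rules
\[
\begin{array}{lll}
s_X:\ X^+\To a_X, & a_X\To\gamma\ \ (\gamma\in C(X)), & \delta\To\ov{n(s_X)}\ \ (\delta\in V\setminus P(X)),\\[3pt]
d_X:\ X,u\To b_X,\quad & b_X\To\ov\alpha\ \ (\alpha\in O(X)),\quad & \delta\To\ov{n(d_X)}\ \ (\delta\in V\setminus(X\cup C(X))).
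\end{array}
\]
The first row supports conclusions. The second raises objections which, since they rest on $u$, can never be justified themselves. Fix $Y\in\X$. We show that $J_Y\cap V=H(Y)$.

\textbf{[Upper bound]} Let $B$ consist of:
\begin{itemize}
\item the members of $H(Y)$, and each $a_X$ with $C(X)\subseteq C(Y)$;
\item each $\ov{n(s_X)}$ with $H(Y)\not\subseteq P(X)$, and each $\ov{n(d_X)}$ with $H(Y)\not\subseteq X\cup C(X)$.
\end{itemize}
Put $N=\Gamma_Y(B)$, which contains $u$ and $\ov u$. We claim that $P(Y)\subseteq N$. It suffices to show that $P(Y)\cap N$ contains $Y$ and satisfies (D1) and (D2) for $T=Y^+$. By (\ref{eq:sat}), $B$ contains the negation of no member of $P(Y)$. So it blocks no hypothesis in $Y$, and no rule of the middle column whose consequent is in $P(Y)$. In particular $Y\subseteq P(Y)\cap N$.

For (D1), let $X\subseteq P(Y)\cap N$ and $Y^+\subseteq X\cup C(X)$. Transfer from $Y$ to $X$ gives $C(Y)\subseteq C(X)$, so $B$ does not block $d_X$, and $b_X\in N$. Since $\ov{O(X)}\subseteq P(Y)$ by (D1), we obtain $\ov{O(X)}\subseteq N$ as well.

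For (D2), let $X^+\subseteq P(Y)\cap N$ and $Y^+\subseteq P(X)$. Applying (D2) to the set $P(X)=D(X^+,X)$ gives $C(Y)\subseteq P(X)$, so $B$ does not block $s_X$, and $a_X\in N$. Since $C(X)\subseteq P(Y)$ by (D2), we obtain $C(X)\subseteq N$ as well. This proves the claim.

Next we show that $\Gamma_Y(N)\subseteq B$. The set $N$ blocks $u$, $\ov u$ and, by (\ref{eq:sat}), all of $O(Y)$. So the unblocked premises and hypotheses lie in $Y^+\subseteq B$. Suppose that $N$ does not block $s_X$ and that $X^+\subseteq B$. As $N$ contains $P(Y)$ and is closed under the rules of the last column, we have $Y\subseteq P(Y)\subseteq P(X)$. Transfer from $X$ to $Y$ gives $C(X)\subseteq C(Y)$, so $a_X\in B$. Closure of $B$ under all the other rules is immediate from its definition. Hence $\Gamma_Y(\Gamma_Y(B))\subseteq B$, and $J_Y\cap V\subseteq H(Y)$.

\textbf{[Lower bound]} No argument concludes $\ov{a_X}$, $\ov{b_X}$ or the name of a rule. So each of $J_Y$ and $U_Y$ blocks $s_X$ exactly when it meets $V\setminus P(X)$, and blocks $d_X$ exactly when it meets $V\setminus(X\cup C(X))$.

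Put $T=J_Y\cap Y^+$. If $J_Y$ does not block $s_X$ then $T\subseteq P(X)$, and if it does not block $d_X$ then $T\subseteq X\cup C(X)$. Induction on derivations in $\Gamma_Y(J_Y)$ therefore gives $U_Y\cap V\subseteq D(T,Y)$. Suppose that $T\neq Y^+$. Since Deadlock adds nothing, some $\alpha\in Y^+\setminus T$ has $\ov\alpha\notin D(T,Y)$. Then $\alpha\in J_Y$ by (\ref{eq:open}), contradicting $\alpha\notin T$.

Thus $Y^+\subseteq J_Y$ and $U_Y\cap V\subseteq P(Y)$. It follows that $U_Y$ blocks neither $s_Y$ nor, by (\ref{eq:sat}), any rule $a_Y\To\gamma$. So $C(Y)\subseteq\Gamma_Y(U_Y)=J_Y$.

We have shown that $J_Y\cap V=H(Y)$, so the positive assertions of $\Sigma$ hold. If $(Y\nnm\beta)\in\Sigma$, then $\beta\notin C(Y)$ since there is no clash, and $\beta\notin Y^+$ by the choice of initial state. So the negative assertions hold too.
\end{proof}

A \emph{schema} is a law written with variables for formulae, and their negations. It is valid if all its substitution instances are.

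\begin{proposition}
\label{prop:time}
Whether a specification has a model, and hence whether a law is valid, can be decided in polynomial time. A schema is valid if and only if it is valid when its variables are read as distinct atoms, so validity of schemata is also decidable in polynomial time.
\end{proposition}

\begin{proof}
\textbf{[Specifications]} Apply Proposition~\ref{prop:plain}(a) and then saturate. At most $3|\X||V|$ steps add anything, and each $D(T,Y)$ can be computed by forward chaining. It remains to find applications of Deadlock without trying every $T$.

Start with $T=\emptyset$, and repeatedly add to $T$ some $\alpha\in Y^+\setminus T$ with $\ov\alpha\notin D(T,Y)$. If this stops before reaching $Y^+$, then Deadlock applies and adds something. Otherwise, take any $T'\subsetneq Y^+$, and let $\alpha$ be the first formula added that is outside $T'$. Just before it was added we had $T\subseteq T'$, so $\ov\alpha\notin D(T',Y)$. Hence Deadlock does not apply to $T'$.

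\textbf{[Schemata]} Suppose that a theory falsifies the instance given by a substitution $\sigma$, where $\sigma(\ov x)=\ov{\sigma(x)}$. Add the variables as fresh atoms, with strict rules $\ell\to\sigma(\ell)$ and $\sigma(\ell)\to\ell$ for each variable or negated variable $\ell$. For $B\subseteq\lang$, put $B^*=B\cup\sigma^{-1}(B)$. The new theory is closed under transposition, and its axioms have the consistent closure $Z^*$. For a set $X$ of new formulae, its operator $\Gamma'$ takes only values of the form $B^*$, and satisfies $\Gamma'_X(B^*)=\Gamma_{\sigma(X)}(B)^*$. Therefore $J'_X=(J_{\sigma(X)})^*$, and the new theory falsifies the schema with its variables read as atoms. The converse is immediate.
\end{proof}

\subsection{Chains}
\label{sec:chains}

When $T=\emptyset$, the conditions on $T$ in (D1) and (D2) are vacuous. Until some hypothesis has been accepted, objections can therefore travel along chains of any length.

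\begin{proposition}
\label{prop:red}
$\mathrm{Red}_m$ is valid for every $m\geq1$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:time}, we may take the $\alpha_i$ to be distinct atoms. The premises, together with $\top\nnm\alpha_1$, then form a plain specification. In a saturation, (D2) puts $\alpha_1,\ldots,\alpha_m$ and finally $\ov{\alpha_0}$ into $D(\emptyset,\{\alpha_0\})$. By Deadlock, $\{\alpha_0\}^+=\emptyset$. Transfer from $\{\alpha_0\}$ to $\emptyset$ then gives $\alpha_1\in C(\emptyset)$, which is a clash.
\end{proof}

Long chains cannot be handled by combining short laws, even if those laws use negative premises, disjunctive conclusions and arbitrarily large antecedents.

\begin{proposition}
\label{prop:infinite}
For every $k\geq1$ there is a relation between finite sets of formulae and formulae which satisfies every valid law having at most $k$ assertions, but violates $\mathrm{Red}_{2k+3}$. Hence no finite set of valid schemata entails all valid laws.
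\end{proposition}

\begin{proof}
Let $m=2k+3$. Let $V$ consist of atoms $\alpha_0,\ldots,\alpha_m$ and their negations, and write $\alpha_{m+1}=\ov{\alpha_0}$. Consider the theory with empty knowledge base and rules
\[
\begin{array}{ll}
r_i:\ \alpha_i\To\alpha_{i+1} & (0\leq i\leq m),\\[2pt]
\alpha_l\To\ov{n(r_i)} & (0\leq i,l\leq m,\ \ l\notin\{i,i+1\}),\\[2pt]
\ov{\alpha_l}\To\delta & (1\leq l\leq m,\ \ \delta\in V).
\end{array}
\]
For $1\leq j\leq m$, let $AT^j$ be this theory without $r_j$. We claim that, for each $X\subseteq V$, the set $J_X\cap V$ is the same in all but at most two of the theories $AT^j$. By Proposition~\ref{prop:pref} we may use the flat ordering. There are three cases.

\textbf{[Some $\ov{\alpha_l}\in X$ with $1\leq l\leq m$]} Every argument uses a hypothesis, and every hypothesis is undermined. So $J_X=\emptyset$ for every $j$.

\textbf{[Otherwise, some $\alpha_l\in X$ with $1\leq l\leq m$]} No argument concludes any of $\ov{\alpha_1},\ldots,\ov{\alpha_m}$. So the hypothesis $\alpha_l$ gives an unattacked undercutter of each $r_i$ with $i\notin\{l-1,l\}$. Deleting arguments that are attacked by an unattacked argument does not change the grounded extension. Hence each $AT^j$ with $j\notin\{l-1,l\}$ has the same $J_X$ as the full theory.

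\textbf{[$X\subseteq\{\alpha_0,\ov{\alpha_0}\}$]} For every $j$, we have $J_X=\emptyset$ if $X$ is empty or contains both formulae, and $J_X=X$ if $X=\{\ov{\alpha_0}\}$. If $X=\{\alpha_0\}$, then the absence of $r_j$ leaves no argument for $\ov{\alpha_0}$. So $\alpha_0$ gives unattacked undercutters of $r_1,\ldots,r_m$. Every undercutter of $r_0$ uses $r_1$, and therefore $J_X\cap V=\{\alpha_0,\alpha_1\}$.

Since $m\geq5$, each $X$ has a majority value of $J_X\cap V$. Relate $X$ to the members of that value. Any $k$ antecedents exclude at most $2k<m$ indices $j$, so on those antecedents the relation agrees with some $AT^j$. It therefore satisfies every valid law with at most $k$ assertions.

By the third case, the relation contains $\alpha_0\nm\alpha_1$ but not $\top\nm\alpha_1$. It also contains $\alpha_l\nm\alpha_{l+1}$ for $1\leq l\leq m$. Indeed, in the full theory with sole hypothesis $\alpha_l$, each attacker of the argument for $\alpha_{l+1}$ uses $r_{l+1}$, which has an unattacked undercutter. (For $l=m$ there is no attacker.) So $\mathrm{Red}_m$ is violated.

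Adding any number of further formulae that occur in no rule does not affect the claim, so the argument also covers laws over a larger vocabulary.
\end{proof}

\subsection{Single Hypotheses}

When antecedents contain at most one formula, the calculus can be replaced by explicit conditions. Let $V$ be finite and closed under negation, and let $\nm$ now be any relation from $V\cup\{\top\}$ to $V$. Write $c(x)=\{\beta\mid x\nm\beta\}$. Call $\alpha$ \emph{reflexive} if $\alpha\nm\alpha$, and \emph{irreflexive} otherwise. Write $\gamma\rhd\delta$ if $\gamma\nm\delta$, or if $\gamma$ is irreflexive and $\delta=\ov\gamma$. Let $\rhd^*$ be the reflexive and transitive closure of $\rhd$ on $V$. We exclude pairs $\alpha\nm\ov\alpha$, which are dealt with by Proposition~\ref{prop:plain}(a).

\begin{proposition}
\label{prop:single}
Suppose that $\alpha\nnm\ov\alpha$ for all $\alpha\in V$. Then $\nm$ is the restriction of the consequence relation of some theory if and only if the following hold.
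\begin{enumerate}
\item[(S1)] Each $c(x)$ is consistent.
\item[(S2)] If $\top\nm\alpha$ then $c(\alpha)=c(\top)$. If $\alpha\nm\beta$ and $\beta\nm\alpha$ then $c(\alpha)=c(\beta)$.
\item[(S3)] If $\alpha$ is irreflexive, then $c(\alpha)\subseteq c(\top)$, and $c(\alpha)\subseteq c(\delta)$ whenever $\alpha\rhd^*\delta$.
\item[(S4)] If $\alpha$ is reflexive, then neither $\top\nm\ov\alpha$ nor $\alpha\rhd^*\ov\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma$ be the plain specification listing all positive and negative assertions true of the relation. Put $R(\alpha)=c(\top)\cup\{\delta\mid\alpha\rhd^*\delta\}$.

\textbf{[Necessity]} Take a saturation, which has no clash by Proposition~\ref{prop:main}. Then $C=c$, and by (\ref{eq:sat}) we have $O(\alpha)=\{\alpha\}\setminus c(\alpha)$ and $c(x)\subseteq P(x)$. The absence of a clash now gives (S1), and Transfer in both directions gives (S2). By (D1) and (D2), $R(\alpha)\subseteq D(\emptyset,\{\alpha\})$. For irreflexive $\alpha$ the latter set is $P(\alpha)$, so Transfer gives (S3). Since Deadlock adds nothing, (S4) holds.

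\textbf{[Sufficiency]} Take $C$ and $O$ as in the initial state. Put $P(\alpha)=R(\alpha)$ for irreflexive $\alpha$, and $P(x)=c(x)$ for all other $x$. We show that no step adds to this state and that it has no clash. Since the steps are monotone in $P$, any saturation then has the same $C$ and $O$ and no larger $P$, and Proposition~\ref{prop:main} applies.

\emph{Doubt.} By (S2), members of $c(\top)$ are reflexive. By (S2) and (S3), both $c(\top)$ and $R(\alpha)$ satisfy (D1) and (D2) for every $T$. This deals with $\top$, with irreflexive $\alpha$, and with $\alpha\in c(\top)$. For reflexive $\alpha\notin c(\top)$, we check that $c(\alpha)$ satisfies (D1) and (D2) for $T=\{\alpha\}$. Condition (D1) could add something only for an irreflexive $\gamma$ with $\gamma\nm\alpha$, which (S3) excludes. Condition (D2) applies only to $X=\{\gamma\}$, where either $\gamma$ is irreflexive and $\gamma\rhd^*\alpha$, or $\gamma\nm\alpha$ and $\alpha\nm\gamma$. In both cases $c(\gamma)\subseteq c(\alpha)$.

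\emph{Transfer.} If $X^+=\emptyset$, then $C(X)\subseteq c(\top)$. The condition $Y\subseteq P(X)$ implies that either $C(Y)=c(\top)$, or $X=\{\gamma\}$ and $Y=\{\delta\}$ with $\gamma\rhd^*\delta$, in which case (S3) applies. If $X=\{\gamma\}$ with $\gamma$ reflexive, then either $Y=X$ or (S2) applies.

\emph{Deadlock.} This would need a reflexive $\alpha$ with $\ov\alpha\in D(\emptyset,\{\alpha\})\subseteq R(\alpha)$, contrary to (S4).

\emph{Clash.} By (S1), we need only consider an irreflexive $\alpha$ with $\beta\in c(\alpha)$ and $\ov\beta\in R(\alpha)$. Since $\beta\in c(\top)$, we have $\ov\beta\notin c(\top)$, and so $\alpha\rhd^*\ov\beta$. Then (S3) gives $\ov\beta\nm\beta$, which was excluded.
\end{proof}

\subsection{Discussion}

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
 & Ref & Cut & CM & T & Red$_m$\\
\hline
Cumulative or preferential relations \cite{klm} & Y & Y & Y & N & N\\
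The relations of Definition~\ref{def:nm} & N & Y & Y & N & Y
\end{tabular}
\caption{Y indicates that a law holds for every relation in the class, and N that it fails for some.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} compares our relation with those of \cite{klm}. Cut and CM are verified in Section~\ref{sec:postulates}. Ref fails when $\ov\alpha$ is an axiom. T fails for the rules $\alpha\To\beta$, $r:\beta\To\gamma$ and $\alpha\To\ov{n(r)}$.

To see that Reductio fails for preferential, and hence for cumulative, reasoning, rank three worlds by normality. The most normal has something that is neither bird nor penguin and does not fly. The next has a flying bird that is not a penguin, and the last has a penguin, which is a bird and does not fly. Then $\mathit{penguin}\nm\mathit{bird}$, $\mathit{bird}\nm\mathit{flies}$ and $\mathit{flies}\nm\ov{\mathit{penguin}}$, but $\top\nnm\mathit{bird}$. Since also $\mathit{bird}\nm\mathit{bird}$ and $\mathit{bird}\nm\ov{\mathit{penguin}}$, every Red$_m$ fails. By Proposition~\ref{prop:red}, no theory reproduces this pattern. The feature that removes Reflexivity, namely that hypotheses can be attacked, thus imposes constraints of its own.

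Which of our choices does this depend on? Consider the rules $\alpha\To\beta$, $r:\beta\To\ov\alpha$ and $\alpha\To\ov{n(r)}$, with an empty knowledge base. Nothing follows from $\top$, and $\ov\alpha$ follows from $\beta$. So Red$_1$ fails on any reading under which $\beta$ follows from $\alpha$. This happens if $\alpha$ is added as an axiom, and also if we fix an ordering that prefers the premise $\alpha$ to its attacker. It happens under preferred semantics too, since the three arguments that avoid $r$ form the only maximal complete extension. Ordinary premises, independence of preferences and grounded semantics are therefore all essential to Reductio.

\section{The Rationality Postulates}
\label{sec:postulates}

Finally, we return to the suggestion in \cite{lop} that the postulates of \cite{ca} be supplemented by postulates for the defeasible part of a theory. For postulates which can be stated as laws of $\nm$, Proposition~\ref{prop:time} decides which ones \asp\ meets. We record four of them.

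\begin{proposition}
The relation of Definition~\ref{def:nm} satisfies the following.
\begin{enumerate}
\item[(a)] (Cut and CM.) If $X\nm\beta$, then $X$ and $X\cup\{\beta\}$ have the same consequences.
\item[(b)] (Unjustified hypotheses never help.) If $Y\subseteq X$, and $X\nnm\alpha$ for all $\alpha\in X\setminus Y$, then every consequence of $X$ is a consequence of $Y$.
\item[(c)] (An unjustified hypothesis might as well be contradicted.) If $\alpha\in X$ and $X\nnm\alpha$, then $X$ and $X\cup\{\ov\alpha\}$ have the same consequences.
\item[(d)] (Refutation is unconditional.) If $\alpha\in X$ and $X\nm\ov\alpha$, then $Y\nm\ov\alpha$ for every $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (d) follows from Proposition~\ref{prop:basic}(b). For the rest, Proposition~\ref{prop:basic}(c) lets us assume that no hypothesis lies in $Z\cup\ov Z$, so that $W\subseteq U_W$ for each antecedent $W$ involved. By Proposition~\ref{prop:compare}(c) and then (a),
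\[
\text{if }\ W\cap J_W\subseteq W'\cup J_{W'}\ \text{ and }\ W'\subseteq U_W,\ \text{ then }\ J_W\subseteq J_{W'}.
\]
This gives (b) at once. Applied in both directions it gives (a), since $\beta\in J_X\subseteq U_X$. It gives (c) in the same way, since $\ov\alpha\in U_X$ by (\ref{eq:open}), and $\ov\alpha\notin J_{X\cup\{\ov\alpha\}}$ by Proposition~\ref{prop:basic}(b).
\end{proof}

\section{Related Work}

Several papers besides \cite{lop} test structured argumentation against given laws. \v{C}yras and Toni \cite{ct15,ct16} study versions of Cut and CM for assumption-based argumentation, with and without preferences, and Dung \cite{dung16} analyses prioritised argumentation axiomatically. Borg and Stra{\ss}er \cite{bs} prove cumulativity under grounded semantics for a class of systems that includes ASPIC without priorities, where a conclusion is added as an unattackable fact. Dix \cite{dix} had established cumulativity for the well-founded semantics of logic programs. Proposition~\ref{prop:compare} is a two-parameter relative of those results, and we claim no novelty for Cut and CM. Modgil and Prakken \cite{mp12} study whether justification in \asp\ survives the acquisition of preferences. Proposition~\ref{prop:pref} is a result of that kind, proved here in the form that we need.

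Closer in aim is Verheij \cite{verheij}, who seeks properties of consequence relations that correspond exactly to successful arguments in a model of rules with exceptions. Dunne \emph{et al.}\ \cite{ddlw} use canonical constructions to characterise the sets of extensions that a single abstract framework can have. Our construction is in the same spirit, but one theory must behave correctly under many sets of attackable hypotheses. Ruling out a finite axiomatisation by means of a long cycle whose small parts are all realisable is a familiar strategy, used for belief revision by Ben-Naim \cite{bn}. We know of no earlier completeness theorem, decision procedure or proof of non-finite axiomatisability for the laws of \asp\ with attackable hypotheses.

\section{Conclusions}

In this paper we determined the laws of grounded, preference-independent consequence from ordinary premises in \asp, for theories with symmetric negation, consistent axioms and transposed strict rules. The laws can be recognised in polynomial time, every invalid law has a counter-example of polynomial size, and no finite list of laws is complete. They are incomparable with the laws of cumulative reasoning.

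Reductio fails under preferred semantics and for fixed orderings, so our calculus does not carry over to those settings. Their laws for attackable hypotheses remain to be found, as do the laws of a relation in which some hypotheses are added as axioms and others as ordinary premises.

\end{document}
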